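# PERFORMATIVELY STABLE PURE PROFILES IN FINITE POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A performatively stable mean-field equilibrium may divide a type of player among many decisions, whereas each of $N$ real players makes a single decision. We ask how nearly stable such a population can be. General purification theorems leave an incentive to deviate of order about $N^{-1/2}$. We prove that the answer is $O(1/N)$ whenever the loss, measured in $H^s$, is Lipschitz in the population, measured in $H^{-s}$. This holds for every $s>d/2$, where $d$ is the dimension of the type-decision space. It needs no convexity, monotonicity, potential function or weakness of the performative effect. The rate is optimal, and for $s<d$ no rule that only rounds the mean-field equilibrium attains it. The proof rests on a new purification theorem that bounds regret by a sum of products of Kolmogorov widths. The same theorem removes the dimension from the Shapley–Folkman bound for finite aggregative games with Lipschitz prices, at the cost of two logarithms. When monotonicity exceeds sensitivity, we also give an algorithm that attains the optimal rate in $O(\log N)$ deployments.

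## 1 INTRODUCTION

This paper asks whether finitely many players, whose decisions jointly shift their data, can settle on decisions that none of them has much reason to revise. For instance, a continuum model may require merchants of one type to spread over several prices. If only one merchant has that type, she must pick one price. Her choice changes the data, which can unsettle other merchants, whose responses change the data again.

Anonymous (2027) introduced *performative mean field games*, in which the data distributions depend on the type-decision distribution $m$ of a continuum of players. That work measures sensitivity by a dual pair of Sobolev norms: a change of $m$ in $H^{-s}$ controls the change of the loss in $H^s$, for some $s>d/2$. If the sensitivity $\varepsilon$ is below the monotonicity constant $\alpha$, repeated play converges to a *performatively stable mean-field equilibrium* $m^{PS}$.

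The usual way back to $N$ players is to approximate $m^{PS}$ by an empirical measure and invoke continuity. Sampling gives an $H^{-s}$ error of order $N^{-1/2}$. Even the best $N$ points can have error of order $N^{-s/d}$, which is barely better when $s$ is near $d/2$. This argument, however, uses only the supremum norm of the change in the loss. We show that the $H^s$ norm gives a second gain, as large as the first. The rounding error changes the loss by a function close to a fixed low-dimensional space, and the players can respond to that component in advance.

**Example.** *(Recommendation System with Local Crowding) As in Anonymous (2027), a merchant with cost $\theta$ chooses a price adjustment $x$ in a category with price $p$. Her loss is $-(1+x)(p-\theta)Z_\theta(x)$. Suppose that her clicks fall when similar merchants post similar prices:*

$$Z_\theta(x)=Z_0\Big(1-\Big(\int k\big((\theta,x),z\big)\,m(dz)\Big)^3\Big)+w,$$

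*where $w$ is centered noise and $k$ is a Matérn kernel with spectral density proportional to $(1+|\xi|^2)^{-s}$. The loss need not be convex in $x$, and it depends on infinitely many statistics of $m$. The kernel maps $H^{-s}$ boundedly into $H^s$, which is an algebra, so our main theorem applies.*

### 1.1 Contributions

1. **Purification by Widths:** In Section 3.1, we bound the regret of the best pure profile of a finite game by the Kolmogorov widths of two function classes. One describes the statistics that the losses depend on, and the other describes how the losses can change.
2. **The Optimal Rate:** In Section 3.2, we deduce that every Sobolev-sensitive game has an $O(1/N)$-stable pure profile. Section 3.3 gives a dimension-free bound for aggregative games.
3. **Algorithm:** In Section 4, we attain the optimal rate when $\alpha>\varepsilon$ by repeated play with a rising switching fee. The guarantee allows losses estimated from samples.

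In Section 5, three games show the limits of these results and of direct rounding.

### 1.2 Related Work

**Performative Prediction.** Perdomo et al. (2020) and Narang et al. (2023) obtain stable decisions under strong convexity. Beyond the contraction threshold, stable points are hard to compute (Anagnostides et al., 2026), although stable mixtures can be found with few deployments (Farina & Perdomo, 2026). In our setting, randomization is excluded and exactly stable decisions may not exist.

**Pure Equilibria of Large Games.** Purification goes back to Schmeidler (1973), Rashid (1983) and Kalai (2004). Two quantitative results are closest to ours. With $K$ actions per player and individual influence $O(1/N)$, Azrieli & Shmaya (2013) obtain regret $O(\sqrt{\log(KN)/N})$. They also show that the order $N^{-1/2}$ cannot be improved in that class. For a $q$-dimensional aggregate, Liu et al. (2022) obtain $O(\sqrt q/N)$ from the Shapley–Folkman lemma. Both results control changes of the loss only pointwise, which is a weaker hypothesis than ours, and both round an equilibrium of a relaxed game. Our aggregate is infinite-dimensional, and we construct the equilibrium and its rounding together.

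**Discrepancy and Widths.** Halving the number of fractional variables while preserving linear statistics is a standard idea in discrepancy theory (Beck & Fiala, 1981; Spencer, 1985). For affine prices, vector balancing (Banaszczyk, 1998) is the natural route to dimension-free bounds. Our losses are nonlinear in the population, so there is no fixed matrix to balance. Arieli & Babichenko (2017) connected discrepancy with mixed equilibria on a grid. We use the width estimates of Kashin (1977) and Carl & Pajor (1988), tie-breaking by perturbation in the spirit of Harsanyi (1973), and the normal-map coordinates of Robinson (1992).

## 2 PROBLEM STATEMENT

### 2.1 Finite-Population Performative Game

Let $\Theta$ and $\mathcal X$ be the type and decision spaces. Their product $\Omega$ is the closure of a bounded Lipschitz domain in $\mathbb R^d$. Fix $s>d/2$, write $H^s=H^s(\Omega)$, and let $H^{-s}$ be its dual. Since $H^s$ embeds in a Hölder space, the map $z\mapsto\delta_z$ is continuous from $\Omega$ to $H^{-s}$. Unless stated otherwise, constants $C,c>0$ depend only on $s$ and $\Omega$.

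The players have arbitrary types $\theta_1,\dots,\theta_N$, with empirical distribution $\mu_N$. Let $\mathcal P_N$ be the set of probability measures on $\Omega$ with type marginal $\mu_N$. A pure profile $\mathbf x\in\mathcal X^N$ induces

$$m_{\mathbf x}=\frac1N\sum_{i=1}^N\delta_{(\theta_i,x_i)}\in\mathcal P_N.$$

The loss at population $m$, under the data induced by $\bar m$, is

$$\mathcal L(\bar m,m)(\theta,x)=\mathbb E_{Z\sim\mathcal D_\theta(\bar m)}\,\ell(x,Z,\theta,m).$$

We write $F(m)=\mathcal L(m,m)$.

**Assumption 1** (Sobolev Sensitivity). *For all $m,m_1,m_2\in\mathcal P_N$, we have $\mathcal L(m_1,m_2)\in H^s$ and*

$$\begin{aligned}\|\mathcal L(m_1,m)-\mathcal L(m_2,m)\|_{H^s}&\le\varepsilon\|m_1-m_2\|_{H^{-s}},\\ \|\mathcal L(m,m_1)-\mathcal L(m,m_2)\|_{H^s}&\le\beta\|m_1-m_2\|_{H^{-s}}.\end{aligned}$$

The first inequality is the $\varepsilon$-sensitivity of Anonymous (2027). That work imposes it only on the closure of the set of mean-field equilibria. We need it on $\mathcal P_N$, because empirical measures usually lie outside that set. The second inequality is an additional requirement on the direct interaction. It holds, for example, for a congestion cost that is bilinear in a player's decision and the average decision. Together they make $F$ Lipschitz with constant $\Lambda=\varepsilon+\beta$.

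### 2.2 Performatively Stable Pure Profile

**Definition 1** ($\delta$-Stable Profile). *A profile $\mathbf x$ is $\delta$-stable if*

$$\operatorname{Reg}(\mathbf x):=\max_{i\le N}\Big[F(m_{\mathbf x})(\theta_i,x_i)-\min_{y\in\mathcal X}F(m_{\mathbf x})(\theta_i,y)\Big]\le\delta.$$

Thus $\mathbf x$ is $0$-stable exactly when $m_{\mathbf x}$ is a performatively stable mean-field equilibrium for $\mu_N$.

Put $\omega_0=\max_z\|\delta_z\|_{H^{-s}}$. A unilateral deviation changes the loss function by at most $2\omega_0^2\Lambda/N$ in supremum norm. Hence a $\delta$-stable profile is a pure $(\delta+2\omega_0^2\Lambda/N)$-Nash equilibrium, whether or not players anticipate their own effect on the data.

## 3 THEORETICAL GUARANTEES FOR PURE PROFILES

### 3.1 Purification by Widths

**Definition 2** (Kolmogorov Width). *For a bounded set $\mathcal A$ of continuous functions on a compact set, and for $k\ge0$,*

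$$w_k(\mathcal A)=\inf_{\dim E\le k}\ \sup_{u\in\mathcal A}\ \inf_{e\in E}\|u-e\|_\infty,$$

*where $E$ ranges over linear spaces of continuous functions.*

Consider $N$ players with nonempty finite action sets $S_1,\dots,S_N$. Let $S$ be their disjoint union, and let $P\subset\mathbb R^S$ be the product of their probability simplices. The vertices of $P$ are the pure profiles. A *loss map* $f:P\to\mathbb R^S$ assigns a loss to every action. The regret of a vertex $p$ with actions $a_1,\dots,a_N$ is

$$\max_i\Big[f(p)_{a_i}-\min_{a\in S_i}f(p)_a\Big].$$

**Theorem 1.** *Let $\mathcal A,\mathcal B\subset\mathbb R^S$ be nonempty, compact, convex and symmetric, and put $|\nu|_{\mathcal A}=\max_{u\in\mathcal A}\langle u,\nu\rangle$. If*

$$f(q)-f(p)\in|q-p|_{\mathcal A}\,\mathcal B\qquad\text{for all }p,q\in P,\tag{1}$$

*then some pure profile has regret at most*

$$48\sum_{k=0}^N w_k(\mathcal A)\,w_k(\mathcal B).$$

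The proof, in Appendix C, builds one auxiliary game played by $O(\log N)$ copies of the population. From each copy to the next, the permitted number of mixing players is halved. A step that moves $O(k)$ players preserves $k$ statistics, so its size is $O(kw_k(\mathcal A))$. Its effect on the loss is within $O(kw_k(\mathcal A)w_k(\mathcal B))$ of a $k$-dimensional space, and that component is added to the losses of all copies.

This construction is circular, because later steps affect earlier copies. The later steps act through only $O(k)$ parameters, however. After a generic perturbation, they can therefore make only $O(k)$ players indifferent.

### 3.2 The Optimal Rate under Sobolev Sensitivity

Let $\omega_k$ be the $k$-th width of the unit ball of $H^s$. This agrees with the earlier definition of $\omega_0$. Kashin's estimate (Lemma 1, Appendix B) gives $\omega_k\le C(k+1)^{-s/d}$. These bounds are square summable exactly when $s>d/2$, which is the condition already needed to define the model.

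**Theorem 2.** *Under Assumption 1, for every $N$ and all types $\theta_1,\dots,\theta_N$, there is a pure profile with*

$$\operatorname{Reg}(\mathbf x)\le\frac{48\Lambda}{N}\sum_{k=0}^N\omega_k^2\le\frac{C(\varepsilon+\beta)}{N}.$$

The proof is in Appendix D. The theorem places no upper bound on $\varepsilon$, so it also covers games in which repeated play oscillates.

### 3.3 Aggregative Games of Arbitrary Dimension

Suppose that each action $a\in S$ has a private cost $r_a$ and a feature $\phi_a$ in the unit ball of a Hilbert space $H$. Given a price map $G:H\to H$, let

$$f(p)_a=r_a+\Big\langle G\Big(\frac1N\sum_{b\in S}p_b\phi_b\Big),\phi_a\Big\rangle,\qquad \mathcal A_\phi=\big\{(\langle u,\phi_a\rangle)_{a\in S}:\|u\|\le1\big\}.\tag{2}$$

**Theorem 3.** *If $G$ is $\Lambda$-Lipschitz and each player has at most $K$ actions, then some pure profile has regret at most*

$$\frac{48\Lambda}{N}\sum_{k=0}^Nw_k(\mathcal A_\phi)^2\le\frac{C\Lambda\log(eN)\log(eNK)}{N},$$

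*where $C$ is an absolute constant.*

The proof is also in Appendix D. Suppose that $\dim H\ge N$ and that $K$ is polynomial in $N$. Then the bounds of Azrieli & Shmaya (2013) and Liu et al. (2022) are no better than order $N^{-1/2}$, while Theorem 3 gives $O(\log^2N/N)$. The map $G$ need not be monotone or a gradient.

## 4 ALGORITHM

Theorem 2 relies on Brouwer's theorem. In the contractive regime, the same rate can be reached by deploying only pure profiles. In this section we assume $\alpha$-strong monotonicity on $\mathcal P_N$, with $\alpha>\varepsilon$:

$$\int\big(\mathcal L(\bar m,m_1)-\mathcal L(\bar m,m_2)\big)\,d(m_1-m_2)\ge\alpha\|m_1-m_2\|_{H^{-s}}^2.\tag{3}$$

The algorithm adds a switching fee to the classical projection step for strongly monotone problems. Each increase in the fee offsets the rounding error of that round, and the increases have a bounded sum. Let $h(\mathbf x,\mathbf y)$ be the number of players on which two profiles differ. With $C_1$ the constant of Lemma 2 (Appendix E), put

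$$\kappa=\frac{\Lambda}{\alpha-\varepsilon},\qquad\gamma=\kappa\Lambda,\qquad\tau=\frac1{4\kappa^2},\qquad\eta=\frac{2s-d}{2s+d},$$

$$T=\Big\lceil\frac{\log N}{\tau}\Big\rceil,\qquad\varphi_t=\frac{C_1}{\tau}\sum_{r=1}^te^{-\eta\tau(T-r)}.$$

**Algorithm 1** Repeated Play with a Rising Switching Fee

**Input:** any profile $\mathbf x^0$.

**For** $t=0,\dots,T$:

1. Deploy $\mathbf x^t$ and form an estimate $\widehat F^t\in H^s$ of $F(m_{\mathbf x^t})$.
2. Choose
$$\mathbf x^{t+1}\in\arg\min_{\mathbf x\in\mathcal X^N}\ \int\widehat F^t\,dm_{\mathbf x}+\frac\gamma2\|m_{\mathbf x}-m_{\mathbf x^t}\|_{H^{-s}}^2+\frac{\gamma\varphi_t}{N^2}\,h(\mathbf x,\mathbf x^t).$$

**Output:** $\mathbf x^{T+1}$.

The minimum exists because the objective is lower semicontinuous on a compact set.

**Theorem 4.** *Suppose that Assumption 1 and (3) hold with $\alpha>\varepsilon$, and that $\|\widehat F^t-F(m_{\mathbf x^t})\|_{H^s}\le\sigma$ for all $t\le T$. Then*

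$$\operatorname{Reg}(\mathbf x^{T+1})\le C\Big(\frac{\kappa^5\Lambda}{N}+\kappa^2\sigma\Big).$$

The proof is in Appendix E. The regret is that of the original game, with no fee or regularizer. The condition on $\widehat F^t$ has the same form as the finite-sample assumption of Anonymous (2027).

## 5 HARD INSTANCES

The proofs for this section are in Appendix F.

### 5.1 Optimality of the Rate

**Proposition 1.** *For $\Theta=\mathcal X=[-1,1]$, there is one game satisfying Assumption 1 with $\beta=0$ and $\varepsilon\le C$ such that the following holds. For every $N\equiv2\pmod4$ and suitable types, every pure profile has regret at least $2/(3N)$.*

### 5.2 Rounding the Mean-Field Equilibrium

**Proposition 2.** *Let $\Theta$ and $\mathcal X$ be unit cubes and let $N=n^d$. For suitable types, there are two games satisfying Assumption 1 and (3), with $\alpha=\beta=2$ and $\varepsilon=1$, that have the same unique $m^{PS}$. Every pure profile has regret at least $cN^{-s/d}$ in one of them.*

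For $d/2<s<d$, every rule that sees only the types and $m^{PS}$ is therefore polynomially worse than Theorems 2 and 4. When $s>d$, the widths $\omega_k$ are themselves summable, and classical iterated rounding suffices. The new argument is needed for $d/2<s\le d$.

### 5.3 The Critical Decay of the Widths

By Theorem 3, widths of order $k^{-r}$ with $r>1/2$ give regret $O(1/N)$. The exponent $1/2$ cannot be lowered.

**Proposition 3.** *For $0\le r<1/2$ and even $N$, there is a game of the form (2) with $\Lambda=1$ and $w_k(\mathcal A_\phi)\le C(k+1)^{-r}$ for all $k$, in which every pure profile has regret at least $cN^{-1/2-r}/\sqrt{\log(eN)}$. Both constants are absolute.*

The case $r=0$ also shows that Theorem 3 must depend on the number of actions.

## 6 CONCLUSION

Sensitivity in a dual pair of Sobolev norms guarantees a pure profile at which every player is within $O(1/N)$ of a best response. This is the order of a single player's influence, and it holds throughout the range $s>d/2$.

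The main limitation is computational. Without monotonicity we prove existence only. Algorithm 1 uses few deployments, but it needs the constants $\alpha,\beta,\varepsilon$ and solves a nonconvex problem in each round. We also leave open the optimal logarithmic factor in Theorem 3.

## A Auxiliary Theorems

**Theorem 5** (Carl & Pajor, 1988, in dual form). *Let $\phi_1,\dots,\phi_n$ lie in the unit ball of a Hilbert space. For $1\le k\le n$,*

$$w_k\big(\{(\langle u,\phi_i\rangle)_{i\le n}:\|u\|\le1\}\big)\le C\sqrt{\log(en/k)/k},$$

*where $C$ is an absolute constant.*

We also use Brouwer's theorem, Fubini's theorem, and the fact that a Lipschitz image of $\mathbb R^{n'}$ in $\mathbb R^n$ is Lebesgue null when $n'<n$.

## B Lemma 1 and Its Proof

The following estimate is known (Kashin, 1977; Vybíral, 2008). We include the standard derivation because the full range $s>d/2$ matters here.

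**Lemma 1.** *For all $k\ge0$, $\omega_k\le C(k+1)^{-s/d}$.*

*Proof.* A bounded extension operator lets us replace $\Omega$ by a torus. Put $\rho=s-d/2>0$. For $j\ge1$, let $u_j$ be the part of the Fourier series of $u$ with frequencies $2^{j-1}\le|\xi|_\infty<2^j$. By Cauchy–Schwarz,

$$|u_j(z)|\le C2^{-j\rho}\|u\|_{H^s}.\tag{4}$$

The de la Vallée Poussin formula recovers $u_j$ from its values on a grid of $C2^{jd}$ points. This reconstruction is linear and has norm at most $C$ between the supremum norms.

Fix $L\ge0$. Keep all frequencies with $|\xi|_\infty<2^L$, which uses at most $2^{(L+1)d}$ dimensions. For $i\ge1$, allot $\lfloor t_i\rfloor$ dimensions to the block $j=L+i$, where $t_i=2^{Ld-i\rho}$. On the unit ball of $H^s$, this block can be approximated with uniform error

$$C2^{-j\rho}\sqrt{i/t_i}=C2^{-Ls}\sqrt i\,2^{-i\rho/2}.$$

If $t_i\ge1$, this follows from Theorem 5 applied to the functionals $u\mapsto u_j(z)$ at the grid points, whose norms are bounded by (4). If $t_i<1$, it follows from (4) directly. Summing over $i$ gives dimension at most $C2^{Ld}$ and error at most $C2^{-Ls}$. ∎

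## C Proof of Theorem 1

Write $a_k=w_k(\mathcal A)$ and $b_k=w_k(\mathcal B)$. Choose $J\ge1$ with $2^{J-1}\le N<2^J$, and put $k_j=2^{J-j}$ for $1\le j\le J$. Since widths are nonincreasing,

$$\sum_{j=1}^Jk_ja_{k_j}b_{k_j}\le2\sum_{k=1}^Na_kb_k.\tag{5}$$

For $c\in\mathbb R^S$, let $BR(c)=\arg\min_{p\in P}\langle c,p\rangle$. Let $\Pi$ be the Euclidean projection onto $P$. Then $p\in BR(c)$ if and only if $p=\Pi(p-c)$.

Player $i$ is *tied under $c$* if $c$ has at least two minimizers on $S_i$. A player who is not tied uses the same pure action in every element of $BR(c)$.

**Step 1: Low-dimensional corrections.** Choose subspaces $U_j,E_j\subset\mathbb R^S$ of dimension at most $k_j$ that attain $a_{k_j}$ and $b_{k_j}$, respectively. They exist by compactness of the Grassmannians. Let $\pi_j$ be the orthogonal projection onto $U_j$.

Fix $\zeta>0$. There are Lipschitz maps $Y_j:P\times P\to E_j$ such that

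$$\|f(q)-f(p)-Y_j(p,q)\|_\infty\le b_{k_j}|q-p|_{\mathcal A}+\zeta.\tag{6}$$

Indeed, by (1), for each pair $(p,q)$ some vector of $E_j$ satisfies (6) with $\zeta=0$. Since (1) makes $f$ continuous, the same vector satisfies (6) on a neighborhood of that pair. Combine finitely many such vectors by a Lipschitz partition of unity. Inequality (6) is preserved under convex combinations.

**Step 2: The auxiliary game.** Given perturbations $\xi_0,\dots,\xi_J\in\mathbb R^S$ and profiles $p_0,\dots,p_J\in P$, put $\Delta_j=p_j-p_{j-1}$ and

$$\begin{aligned}c_0&=f(p_0)+\sum_{l=1}^JY_l(p_{l-1},p_l)+\xi_0,\\ c_j&=c_{j-1}+\pi_j\Delta_j+\xi_j\qquad(1\le j\le J).\end{aligned}\tag{7}$$

Call $(p_0,\dots,p_J)$ a *solution* if $p_j\in BR(c_j)$ for all $j$. Brouwer's theorem, applied to $(p_j)_j\mapsto(\Pi(p_j-c_j))_j$, gives a solution for every perturbation. By continuity, a limit of solutions along convergent perturbations is a solution for the limiting perturbation.

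Every solution satisfies $\langle c_j,\Delta_j\rangle\le0\le\langle c_{j-1},\Delta_j\rangle$ for $j\ge1$. If $\xi_j=0$, then $\langle c_j-c_{j-1},\Delta_j\rangle=\|\pi_j\Delta_j\|_2^2$. Hence

$$\xi_j=0\quad\Longrightarrow\quad\pi_j\Delta_j=0\ \text{ and }\ c_j=c_{j-1}.\tag{8}$$

**Step 3: Generic perturbations leave few ties.** We claim that for each $1\le j\le J$ there is a null set $\mathcal N_j\subset(\mathbb R^S)^{j+1}$ with the following property.

> If $(\xi_0,\dots,\xi_j)\notin\mathcal N_j$, then for all $\xi_{j+1},\dots,\xi_J$ and every solution, fewer than $3k_j$ players are tied under $c_j$.

Suppose that a solution has at least $3k_j$ players tied under $c_j$. Select $3k_j$ of them and two minimizing actions for each. The resulting equalities place $c_j$ in a subspace $W$ of codimension $3k_j$. Only finitely many subspaces $W$ arise in this way.

For $0\le l<j$, put $z_l=p_l-c_l$. Then $p_l=\Pi z_l$ and $c_l=\Pi z_l-z_l$ are Lipschitz functions of $z_l$. Also put

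$$v=\sum_{l\ge j}Y_l(p_{l-1},p_l)\in V_j:=E_j+\dots+E_J,\qquad e=\pi_j\Delta_j\in U_j.$$

Here $\dim V_j\le2k_j-1$. Solving (7) for the perturbations gives

$$\begin{aligned}\xi_0&=c_0-f(p_0)-\sum_{1\le l<j}Y_l(p_{l-1},p_l)-v,\\ \xi_l&=c_l-c_{l-1}-\pi_l(p_l-p_{l-1})\qquad(1\le l<j),\\ \xi_j&=c_j-c_{j-1}-e.\end{aligned}$$

Thus $(\xi_0,\dots,\xi_j)$ is the value of a fixed Lipschitz map at the point

$$(z_0,\dots,z_{j-1},v,e,c_j)\in(\mathbb R^S)^j\times V_j\times U_j\times W.$$

This domain has dimension at most

$$j|S|+(2k_j-1)+k_j+(|S|-3k_j)=(j+1)|S|-1,$$

so the image of the map is null. The map does not involve $\xi_{j+1},\dots,\xi_J$. The union of the images over all $W$ is the required set $\mathcal N_j$.

**Step 4: Removing the perturbations.** Call a solution *$j$-settled* if at most two players mix in $p_J$, and $\|\Delta_l\|_1\le12k_l$ for every $l$ with $j<l\le J$. Both conditions are closed. We prove the following by downward induction on $j=J,\dots,0$.

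> For almost every $(\xi_0,\dots,\xi_j)$, there is a $j$-settled solution with $\xi_{j+1}=\dots=\xi_J=0$.

The case $j=J$ follows from Step 3, because $k_J=1$.

Assume the statement for some $j\ge1$. By Fubini's theorem, for almost every $(\xi_0,\dots,\xi_{j-1})$ its conclusion holds for almost every $\xi_j$. Fix such a prefix, and require it to lie outside $\mathcal N_{j-1}$ if $j\ge2$. Let $\xi_j\to0$ through values for which the conclusion holds. A convergent subsequence of the solutions gives a $j$-settled solution with $\xi_j=0$.

By (8), both $p_{j-1}$ and $p_j$ belong to $BR(c_{j-1})$. They therefore differ only at players tied under $c_{j-1}$. If $j\ge2$, Step 3 bounds the number of these players by $3k_{j-1}=6k_j$. If $j=1$, their number is at most $N\le6k_1$. Each contributes at most $2$ to $\|\Delta_j\|_1$, so the solution is $(j-1)$-settled. This completes the induction.

Letting $\xi_0\to0$ in the same way gives a $0$-settled solution with all perturbations equal to zero.

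**Step 5: The regret.** For this solution, (8) shows that all $c_j$ equal

$$c=f(p_0)+\sum_{j=1}^JY_j(p_{j-1},p_j),$$

and that $\Delta_j$ is orthogonal to $U_j$. Every element of $\mathcal A$ is within $a_{k_j}$ of $U_j$ in supremum norm. Hence

$$|\Delta_j|_{\mathcal A}\le a_{k_j}\|\Delta_j\|_1\le12k_ja_{k_j}.$$

Telescoping and applying (6) and (5), we obtain

$$\|f(p_J)-c\|_\infty\le\sum_{j=1}^J\big\|f(p_j)-f(p_{j-1})-Y_j(p_{j-1},p_j)\big\|_\infty\le24\sum_{k=1}^Na_kb_k+J\zeta.$$

Give each of the at most two mixing players in $p_J$ one action from her support. The resulting vertex $p$ belongs to $BR(c)$ and satisfies $\|p-p_J\|_1\le4$. By (1), $\|f(p)-f(p_J)\|_\infty\le4a_0b_0$. The regret of $p$ is therefore at most

$$2\|f(p)-c\|_\infty\le48\sum_{k=0}^Na_kb_k+2J\zeta.$$

Since $P$ has finitely many vertices, letting $\zeta\to0$ proves the theorem. ∎

## D Proofs of Theorems 2 and 3

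*Proof of Theorem 2.* Take a nonempty finite set $\mathcal X'\subset\mathcal X$ and let $S_i=\{i\}\times\mathcal X'$. Define $R:H^s\to\mathbb R^S$ by $(Ru)_{i,x}=u(\theta_i,x)$. Let $\mathcal A$ be the image of the closed unit ball under $R$. This set is compact, convex and symmetric, and $w_k(\mathcal A)\le\omega_k$. Put

$$m(p)=\frac1N\sum_{i,x}p_{i,x}\,\delta_{(\theta_i,x)}\in\mathcal P_N,\qquad f(p)=RF(m(p)).$$

By duality, $\|m(q)-m(p)\|_{H^{-s}}=|q-p|_{\mathcal A}/N$. Thus (1) holds with $\mathcal B=(\Lambda/N)\mathcal A$. Theorem 1 gives a profile whose regret against deviations in $\mathcal X'$ is at most $48\Lambda N^{-1}\sum_{k\le N}\omega_k^2$.

Apply this to an increasing sequence of finite sets whose union is dense in $\mathcal X$. A subsequence of the profiles converges to some $\mathbf x$. Their empirical measures converge in $H^{-s}$, so their loss functions converge uniformly to the continuous function $F(m_{\mathbf x})$. The bound therefore holds for $\mathbf x$ against all deviations. Finally, $\sum_k\omega_k^2\le C$ by Lemma 1, since $2s/d>1$. ∎

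*Proof of Theorem 3.* We have $\|\sum_b(q_b-p_b)\phi_b\|=|q-p|_{\mathcal A_\phi}$. Hence (1) holds with $\mathcal A=\mathcal A_\phi$ and $\mathcal B=(\Lambda/N)\mathcal A_\phi$, and Theorem 1 gives the first bound. Moreover, $w_0(\mathcal A_\phi)\le1$ and $N\le|S|\le NK$. Theorem 5 gives $w_k(\mathcal A_\phi)^2\le C\log(eNK)/k$ for $1\le k\le N$. Summing over $k$ gives the second bound. ∎

## E Lemma 2 and Proof of Theorem 4

In this appendix, the Riesz isometry identifies $H^s$ with $H^{-s}$, and all norms and inner products are those of this Hilbert space.

**Lemma 2.** *There is a constant $C_1$, depending only on $s$ and $\Omega$, with the following property. Let $g_1,\dots,g_k$ each be a difference of two Dirac masses on $\Omega$, and let $\tau\in(0,1)$. Then some random set $I\subset\{1,\dots,k\}$ contains each index with probability $\tau$ and satisfies*

$$\mathbb E\Big\|\sum_{i\in I}g_i-\tau\sum_{i=1}^kg_i\Big\|^2\le C_1k^{1-\eta}.$$

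*Proof.* Assume $k\ge1$ and put $r=\lceil k^{1-\eta}\rceil$. By Lemma 1, some space $E$ of dimension at most $r$ approximates the unit ball of $H^s$ uniformly within $Cr^{-s/d}$.

Consider the polytope of vectors $a\in[0,1]^k$ for which the measure $\sum_i(a_i-\tau)g_i$ annihilates $E$. It contains $(\tau,\dots,\tau)$, so this point is the mean of a random vertex $a$. A vertex has at most $r$ fractional coordinates. The corresponding measure has total variation at most $2k$ and annihilates $E$, so its norm is at most $Ckr^{-s/d}$.

Given $a$, include each $i$ in $I$ independently with probability $a_i$. This adds at most $r\omega_0^2$ to the mean squared error. Since $1-\eta=2d/(2s+d)$, the total error $Ck^2r^{-2s/d}+r\omega_0^2$ is at most $C_1k^{1-\eta}$. ∎

*Proof of Theorem 4.* By Assumption 1 and (3), the map $F$ is $(\alpha-\varepsilon)$-strongly monotone and $\Lambda$-Lipschitz. In particular, $\kappa\ge1$. Expanding the square shows that $m\mapsto m-F(m)/\gamma$ has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}\le1-2\tau$. Put

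$$M^t=Nm_{\mathbf x^t},\qquad z_t=M^t-\frac N\gamma\widehat F^t,\qquad D_t=\|M^{t+1}-M^t\|,\qquad\nu=\frac{2N\sigma}\gamma.$$

Then

$$\|z_t-z_{t-1}\|\le(1-2\tau)D_{t-1}+\nu,\tag{9}$$

and $\mathbf x^{t+1}$ minimizes $\frac12\|Nm_{\mathbf x}-z_t\|^2+\varphi_th(\mathbf x,\mathbf x^t)$.

Fix $1\le t\le T$, and let $k=h(\mathbf x^{t+1},\mathbf x^t)$. Apply Lemma 2 to the moves $g_i$ of the $k$ switching players, and put $W=\sum_{i\in I}g_i$. Then

$$\mathbb EW=\tau(M^{t+1}-M^t),\qquad\mathbb E|I|=\tau k,\qquad\mathbb E\|W\|^2\le\tau^2D_t^2+C_1k^{1-\eta}.$$

In round $t-1$, compare $\mathbf x^t$ with the profile in which the players of $I$ have already made their next move. In round $t$, compare $\mathbf x^{t+1}$ with the profile in which they stay put. Optimality and the triangle inequality for $h$ give

$$\begin{aligned}0&\le\langle M^t-z_{t-1},W\rangle+\tfrac12\|W\|^2+\varphi_{t-1}|I|,\\ 0&\le-\langle M^{t+1}-z_t,W\rangle+\tfrac12\|W\|^2-\varphi_t|I|.\end{aligned}$$

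Add these inequalities, take expectations and divide by $\tau$:

$$(1-\tau)D_t^2\le\|z_t-z_{t-1}\|\,D_t+\frac{C_1}\tau\big(k^{1-\eta}-e^{-\eta\tau(T-t)}k\big).$$

The last bracket is positive only if $k<e^{\tau(T-t)}$, so it never exceeds $e^{\tau(T-t)}$. Solve the quadratic inequality, and use (9) together with $(1-2\tau)/(1-\tau)\le e^{-\tau}$. This gives

$$D_t\le e^{-\tau}D_{t-1}+2\nu+2\sqrt{C_1/\tau}\;e^{\tau(T-t)/2}.$$

Since $D_0\le2\omega_0N$ and $e^{-\tau T}\le1/N$, iteration yields $D_T\le C(\kappa^3+\kappa^2\nu)$. Summing the geometric series of fees yields $\varphi_T\le C\kappa^4$.

Finally, consider a unilateral deviation from $\mathbf x^{T+1}$ that changes $M^{T+1}$ by $g$. Then $\|g\|\le2\omega_0$, and optimality in round $T$ gives

$$0\le\langle M^{T+1}-z_T,g\rangle+\tfrac12\|g\|^2+\varphi_T.$$

Consequently,

$$-\langle\widehat F^T,g\rangle\le\frac\gamma N\big(2\omega_0D_T+2\omega_0^2+\varphi_T\big).$$

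Replacing $\widehat F^T$ by $F(m_{\mathbf x^{T+1}})$ changes the left side by at most $2\omega_0(\sigma+\Lambda D_T/N)$. Substituting the bounds on $D_T$ and $\varphi_T$ completes the proof. ∎

## F Proofs of Propositions 1–3

The first and third games are population versions of matching pennies, like the examples of Azrieli & Shmaya (2013).

*Proof of Proposition 1.* Let $\ell=1-x^2+xZ_\theta$, with deterministic data

$$Z_\theta=\int\frac{\theta-\theta'}2\,x'\;\bar m(d\theta',dx').$$

The data are affine in $\theta$ and linear in two polynomial moments of $\bar m$. Hence Assumption 1 holds with $\varepsilon\le C$ and $\beta=0$. Let $N=2n$ with $n$ odd, and give each of the types $\pm1$ to $n$ players.

Suppose that $\mathbf x$ is $\delta$-stable. The loss is concave in $x$ and has minimum $-|Z_\theta|$. Player $i$ therefore has regret

$$1-x_i^2+x_iZ_{\theta_i}+|Z_{\theta_i}|\ge1-|x_i|.$$

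Thus every decision is within $\delta$ of $\pm1$. Up to sign, $NZ_{\theta_i}$ is the sum of the $n$ decisions of the other type. Since $n$ is odd, $|Z_{\theta_i}|\ge1/N-\delta/2$.

By antisymmetry, $\sum_ix_iZ_{\theta_i}=0$. Some player therefore has $x_iZ_{\theta_i}\ge0$, and her regret is at least $|Z_{\theta_i}|$. Hence $\delta\ge1/N-\delta/2$, that is, $\delta\ge2/(3N)$. ∎

*Proof of Proposition 2.* Cut $\Theta$ into cubes of side $1/n$, and assign the center of each cube to equally many players. Let $m^*$ be the product of $\mu_N$ and the uniform distribution on $\mathcal X$.

Let $\mathcal R:H^{-s}\to H^s$ be the Riesz isometry. Let $g$ be the first decision coordinate, scaled to have unit $H^s$ norm. Take $\ell=2\mathcal R(m-m^*)+Zg$ with data $Z=\pm\|\bar m-m^*\|_{H^{-s}}$, so that

$$\mathcal L_\pm(\bar m,m)=2\mathcal R(m-m^*)\pm\|\bar m-m^*\|_{H^{-s}}\,g.$$

Both games have the stated constants. In each, $F(m^*)=0$ and $F$ is strongly monotone, so $m^*$ is the unique stable equilibrium.

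Let $\mathbf x$ be $\delta$-stable in both games. Put $e=\|m_{\mathbf x}-m^*\|_{H^{-s}}$ and $u=2\mathcal R(m_{\mathbf x}-m^*)$. For all $i$ and $y$,

$$u(\theta_i,x_i)-u(\theta_i,y)+e\,|g(\theta_i,x_i)-g(\theta_i,y)|\le\delta.$$

Average over $i$ and over uniform $y$. The first difference averages to $2e^2$, and $\int_0^1|t-y|\,dy\ge1/4$ for every $t$. Hence $\delta\ge ce$.

It remains to bound $e$, for which we use the standard quadrature lower bound. Cut $\mathcal X$ into cubes of side $1/(2n)$. The two partitions produce at least $2N$ product boxes, and at least half of them have no player in their interior. Fix a nonnegative smooth bump that is supported inside the unit cube and is positive at its center. Place a rescaled copy in each empty box, and call the sum $v$. Then

$$\int v\,dm_{\mathbf x}=0,\qquad\int v\,dm^*\ge c,\qquad\|v\|_{H^s}\le Cn^s.$$

The last bound follows by scaling for integer $s$, and by interpolation otherwise. Therefore $e\ge cn^{-s}=cN^{-s/d}$. ∎

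*Proof of Proposition 3.* Let $N=2n$, $H=\mathbb R^n\times\mathbb R^n$ and $G(u,v)=(v,-u)$, with no private costs. Put $t=1/\sqrt{\log(en)}$. Player $i\le n$ chooses one of the features $(\pm te_i,0)$, where $e_i$ is the $i$-th unit vector. Each remaining player chooses a feature $(0,n^{-r-1/2}y)$ with $y\in\{-1,1\}^n$.

By Theorem 5, the restriction of $\mathcal A_\phi$ to the actions of the first group has $k$-th width at most $C/\sqrt{k+1}$. On the actions of the second group, every element of $\mathcal A_\phi$ is bounded by $n^{-r}$. Hence, for $k<2n$,

$$w_k(\mathcal A_\phi)\le\max\{C/\sqrt{k+1},\,n^{-r}\}\le C(k+1)^{-r}.$$

For $k\ge2n$, the width is zero.

Fix any pure profile. The losses sum to zero, since $\langle G(z),z\rangle=0$. Every player in the first group has an action of nonpositive loss. Every player in the second group can obtain loss $-tn^{1/2-r}/N$ by copying the signs of the first group. The regrets therefore sum to at least $n\cdot tn^{1/2-r}/N$, and some player has regret at least $tn^{1/2-r}/(2N)$. ∎
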